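# Anytime stochastic bandits with nearly optimal constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOSS-anytime algorithm of Degenne and Perchet has regret of order $\sqrt{Kt}$ and of order $\frac{K}{\Delta_{\min}}\log\frac{t\Delta_{\min}^2}{K}$ at every stage $t$, with leading constants $113$ and $75$. We give one anytime algorithm for which these constants become $0.575$, once $K$ and $t/K$ are large, and $1/2$. The second constant is optimal. The first is within a factor $1.28$ of a lower bound that holds even when the horizon is known. For every fixed $K$, the leading distribution free constant is at most $1.3$.

## 1. INTRODUCTION

In a stochastic multi-armed bandit, an agent selects at each stage $u$ one of $K\ge2$ arms, denoted $\pi_u$, and collects a reward $X_u$. We work in the framework of Degenne & Perchet (2016).

**Feedback:** Only the reward of the selected arm is observed.

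**Rewards:** Arm $k$ produces independent rewards from a fixed distribution with mean $\mu^{(k)}$ such that
$$\log\mathbb E\,e^{\lambda(X-\mu^{(k)})}\le\lambda^2/8\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$
This covers rewards in $[0,1]$ and Gaussian rewards of variance $1/4$.

**Duration:** The policy is not told the stage $t$ at which it will be judged.

Let $\mu^*$ be the largest mean, $\Delta_k=\mu^*-\mu^{(k)}$, and $\Delta_{\min}$ the smallest positive gap. If $T^{(k)}(t)$ counts the pulls of arm $k$ up to stage $t$, the regret is $R_t=\sum_k\Delta_kT^{(k)}(t)$. The main theorem of Degenne & Perchet (2016) gives two guarantees for an anytime version of MOSS (Audibert & Bubeck, 2009).

**Distribution free bound:** $\mathbb ER_t\le113\sqrt{Kt}+\Delta_{\max}$.

**Single parameter dependent bound:** $\mathbb ER_t\le75\frac K{\Delta_{\min}}\big(\max\{1,\log\frac{2t\Delta_{\min}^2}K\}+1\big)+\Delta_{\max}$.

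Later work combined an $O(\sqrt{Kt})$ bound with the asymptotic constant of Lai & Robbins (1985); see Ménard & Garivier (2017), Lattimore (2018) and Garivier et al. (2022). The constant in front of $\sqrt{Kt}$ has stayed far from the lower bounds. The smallest published values that we know come from adversarial methods for rewards in $[0,1]$. They are $2$ for an anytime policy (Zimmert & Seldin, 2021) and $\sqrt2$ with a known horizon (Lattimore & Szepesvári, 2019; Zimmert & Lattimore, 2019).

We construct an anytime algorithm such that, for a universal constant $C$, all $K$, all $t$ and all distributions satisfying (1),
$$\mathbb ER_t\le0.575\sqrt{Kt}+C(\sqrt t+K)+\sum_k\Delta_k,\tag{2}$$
$$\mathbb ER_t\le\frac K{\Delta_{\min}}\Big(\frac\ell2+C(1+\ell^{2/3})\Big)+\sum_k\Delta_k,\qquad\ell=\log\Big(1+\frac{t\Delta_{\min}^2}K\Big).\tag{3}$$
No policy can replace $0.575$ by a number below $0.451$. With many arms and a long horizon, not knowing the horizon and requiring the optimal logarithmic regret therefore cost together at most 28% of the minimax regret.

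## 2. KNOWN HORIZON

This section provides the benchmark for (2). It applies, stage by stage, a standard Fano-type argument (Garivier et al., 2019; Gerchinovitz et al., 2020). We include it only for comparison.

**Lemma 1.** *Let $c_K=(1-1/K)K^{-1/(K-1)}$, which tends to $1$. For every $t$ and every policy, possibly depending on $t$, there is a Gaussian problem of variance $1/4$ on which $\mathbb ER_t\ge0.451\,c_K\sqrt{(K-1)t}$.*

*Proof.* Under $\mathbb P_0$ all means are $0$. Under $\mathbb P_k$ the mean of arm $k$ is raised to $\Delta$. Put $p=1-1/K$ and $q_u=\frac1K\sum_k\mathbb P_k\{\pi_{u+1}\ne k\}$. Convexity, data processing and the chain rule for the Kullback–Leibler divergence give
$$p\log\frac p{q_u}-\frac{\log K}K\le\mathrm{kl}(p,q_u)\le\frac1K\sum_k2\Delta^2\,\mathbb E_0T^{(k)}(u)=\frac{2\Delta^2u}K.$$
Hence $q_u\ge c_Ke^{-2\Delta^2u/(K-1)}$. The regret averaged over $k$ is
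$$\Delta\sum_{u=0}^{t-1}q_u\ge c_K\frac{K-1}{2\Delta}\big(1-e^{-2\Delta^2t/(K-1)}\big).$$
Choose $2\Delta^2t/(K-1)=5/4$ and use $\sqrt{2/5}\,(1-e^{-5/4})>0.451$. □

The usual analysis of the doubling trick multiplies a fixed horizon constant by $2+\sqrt2$. Even applied to an exactly minimax policy, it cannot give a constant below $1.5$ for large $K$. A different way of handling the unknown horizon is needed.

## 3. AN ANYTIME ALGORITHM WITH NEARLY OPTIMAL CONSTANTS

The algorithm files the rewards of each arm in several *accounts*. An account with credit $b$ that holds $n$ rewards of sum $S$ has value $(b+S)/n$. This value is at least $h$ exactly when the rewards fall short of $h$ by at most $b$ in total. At the start of each epoch, every arm receives a new account. The total credit per arm stays close to $\frac14\sqrt{t/K}$, and a MOSS-type index prevents clearly bad arms from spending it.

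Set $r_{-1}=0$, $r_0=1$ and $r_j=(1+K^{-1/2})r_{j-1}+\sqrt{r_{j-1}}$ for $j\ge1$. With $\log_+=\max\{0,\log\}$, define
$$b_j=\frac{r_j-r_{j-1}}4,\qquad p_j=\frac1{K(r_j^2-r_{j-1}^2)},\qquad\epsilon_\beta(r,s)=\frac{\beta+\sqrt{\log_+(r^2/s)}}{\sqrt{2s}}.$$
Account $(k,i)$ has credit $b_i$ and is open from epoch $i$ on. Its value is written $A_{k,i}$, with $A_{k,i}=+\infty$ while it is empty. Let $\overline X^{(k)}_s$ be the average of the first $s$ rewards of arm $k$, all accounts together.

**Algorithm 1** Credit-MOSS.

> Input: $\beta\ge4$. Ties are broken in a fixed order.
>
> Epoch $0$: pull each arm $k$ once and file its reward in account $(k,0)$. Set $j=1$.
>
> At each later stage, with $s_k$ the current number of pulls of arm $k$:
> 1. Compute the cap $C_k=\overline X^{(k)}_{s_k}+\epsilon_\beta(r_j,s_k)$.
> 2. Pull the arm with the largest index $\min\{C_k,\max_{i\le j}A_{k,i}\}$.
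> 3. File the reward in the open account of that arm which had the largest value.
> 4. With probability $p_j$, end the epoch: $j\leftarrow j+1$.

Several ingredients are borrowed. The cap modifies the index of Degenne & Perchet (2016). A single account is a form of optimistic initialization (Sutton & Barto, 2018). Garivier et al. (2022) also combine two indices to obtain two kinds of optimality. Step 4 is the approximate counter of Morris (1978). We use it because, with high probability, a moderate number of pulls of one arm then has no effect on the treatment of the others.

### 3.1. Anytime upper bounds

Throughout, $m=t/K$. For $t\le K$ the regret is at most $\sum_k\Delta_k$, so we assume $t>K$.

**Theorem 1** (Any number of arms)**.** *For all $\beta\ge4$ and $\theta\in(0,1)$, Credit-MOSS satisfies*
$$\mathbb ER_t\le\sum_{k:\Delta_k>0}\frac{\big(\beta+1+\sqrt{\log(1+m\Delta_k^2)}\big)^2}{2(1-\theta)^2\Delta_k}+\frac{2K}{\theta^2\Delta_{\min}}+\sum_k\Delta_k\tag{4}$$
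*and*
$$\mathbb ER_t\le\Big(1.3+\frac{2\beta+7+4\sqrt{\log m}}{m^{1/4}}\Big)\sqrt{Kt}+\sum_k\Delta_k.\tag{5}$$

**Theorem 2** (Many arms)**.** *Let*
$$\kappa=\max_{W\ge0}\frac{5-(4W+5)e^{-W}}{2W+1}.$$
*Then $\kappa<0.65$. There is a universal function $\omega$, with $\omega(\beta)\to0$ as $\beta\to\infty$, such that whenever $\min\{K,t/K\}\ge\beta^8$, Credit-MOSS satisfies*
$$\mathbb ER_t\le\Big(\frac14+\frac\kappa2+\omega(\beta)\Big)\sqrt{Kt}+\sum_k\Delta_k.$$

**Corollary 1.** *For a universal choice $\beta=\beta_0$, Credit-MOSS satisfies (2) and (3) for all $K$ and $t$.*

*Proof.* Choose $\beta_0$ with $\frac14+\frac\kappa2+\omega(\beta_0)\le0.575$. When Theorem 2 does not apply, $\sqrt{Kt}\le\beta_0^4(\sqrt t+K)$, and (5) gives (2).

The derivative of $\sqrt{\log(1+m\Delta^2)}$ with respect to $\log\Delta$ is at most $1$, so the summand of the first sum in (4) decreases with $\Delta_k$. Replacing $\Delta_k$ by $\Delta_{\min}$ in it and taking $\theta=(8+\ell)^{-1/3}$ gives (3). □

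Inequality (4) also gives $\limsup_t\mathbb ER_t/\log t\le\sum_{k:\Delta_k>0}1/(2\Delta_k)$. For Gaussian rewards of variance $1/4$, this is the Lai–Robbins lower bound for consistent policies. The constant $1/2$ in (3) is therefore optimal.

The term $\sum_k\Delta_k$ is paid by any algorithm that starts by pulling every arm. For rewards in $[0,1]$ it is at most $\min\{\sqrt{Kt},K/\Delta_{\min}\}$. Apart from this term, $\beta=4$ and $\theta=1/3$ give the fully explicit bounds $20\sqrt{Kt}$ and $(7\ell+52)K/\Delta_{\min}$.

### 3.2. Proof for any number of arms

Call one optimal arm arm $1$, and put $\xi_u=X_u-\mu^{(\pi_u)}$. Let $J(u)$ be the epoch of stage $u$, and $J=J(t)$. For $u>K$, let $I_u$ be the index of the arm pulled at stage $u$. An index is never below the empirical mean of its arm.

We give each account its own infinite i.i.d. stream of rewards. The epochs are independent of these streams. Conditionally on the epochs, the rewards of one arm in the order of its pulls, completed after stage $t$ by independent draws, also form an i.i.d. sequence.

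**Lemma 2** (The counter)**.**

*(a) $\mathbb Er_J^2\le8m$, $\ \mathbb Er_J\le(1+K^{-1/2})\sqrt m+m^{1/4}$, and $\mathbb E(J+1)^2\le6\sqrt m$.*

*(b) $\mathbb E\sum_{u\le t}1/r_{J(u)}\le2\sqrt{Kt}$.*

*(c) If $K,m\to\infty$, then $\max_{u\le t}|r_{J(u)}/\sqrt m-\sqrt{u/t}|\to0$ in probability.*

*Proof.* The process $Kr_{J(u)-1}^2-(u-1)$, $u>K$, is a martingale started at $0$. Thus $\mathbb Er_{J-1}^2\le m$. The recursion gives $r_j^2\le8r_{j-1}^2$ and $\sqrt{r_j}-\sqrt{r_{j-1}}\ge1/(1+\sqrt2)$ for $j\ge1$, hence $j+1\le(1+\sqrt2)\sqrt{r_{j-1}}$. Jensen's inequality gives (a).

At a stage $u$ of epoch $j\ge1$, the expected increment of $r_{J(u)-1}$ is $p_j(r_j-r_{j-1})\ge1/(2Kr_j)$. The expectation in (b) is therefore at most $K+2K(\sqrt m-1)$.

The increments of the martingale have variance at most $\mathbb E[1/p_{J(u)}]\le4t(K^{-1/2}+m^{-1/4})$. Doob's inequality gives (c) for $r_{J(u)-1}$, and the recursion transfers it to $r_{J(u)}$. □

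The first part of the next lemma is classical. The second uses the method of mixtures (Robbins & Siegmund, 1970).

**Lemma 3.** *Let $Z_s$ be a random walk with centered increments satisfying (1). For $b,y,r>0$ and $\gamma\ge3$,*
$$\mathbb P\{\exists s:Z_s\ge b+ys\}\le e^{-8by},\qquad\mathbb P\{\exists s:Z_s/s\ge y+\epsilon_\gamma(r,s)\}\le\psi_\gamma(\sqrt2ry),$$
*where $\psi_\gamma(z)=\exp\big(-(\gamma-1+\sqrt{2\log_+z})^2\big)/\min\{1,z\}$.*

*Proof.* The first bound is Ville's maximal inequality for the supermartingale $e^{\lambda Z_s-\lambda^2s/8}$ with $\lambda=8y$.

For the second, let $\mathcal M_s$ be the mixture of these supermartingales under the density $4y/(\lambda+4y)^2$ on $(0,\infty)$. Suppose that the crossing occurs at $s$. Put $z=\sqrt2ry$, $a=y\sqrt{2s}$ and $B=a+\gamma+\sqrt{2\log_+(z/a)}$, so that $Z_s\ge B\sqrt{s/2}$. Substituting $x=\lambda\sqrt{s/8}$ and using $B\ge3$,
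$$\mathcal M_s\ge\int_{B-1}^Be^{2xB-x^2}\frac{a\,dx}{(x+a)^2}\ge\frac{a\,e^{B^2-1}}{4B^2}\ge a\,e^{(B-1)^2}.$$
If $a\ge1$, then $\sqrt{2\log a}\le a$ gives $B\ge\gamma+\sqrt{2\log_+z}$. If $a<1$, use
$$(B-1)^2\ge2\log_+(z/a)+2(\gamma-1)\sqrt{2\log_+z}+(\gamma-1)^2$$
together with $a\max\{1,z/a\}^2\ge\min\{1,z\}\max\{1,z\}^2$. In both cases $\mathcal M_s\ge1/\psi_\gamma(z)$, and Ville's inequality concludes. □

We now bound how far the index of arm $1$ can fall. Let $S_{i,s}$ be the sum of the first $s$ entries in the stream of account $(1,i)$. Define
$$G_i=\sup_s\Big(\mu^*-\frac{b_i+S_{i,s}}s\Big)_+,\qquad\Gamma(r)=\sup_s\big(\mu^*-\overline X_s^{(1)}-\epsilon_\beta(r,s)\big)_+,$$
and $Y_j=\max\{\min_{i\le j}G_i,\Gamma(r_j)\}$. The sequence $Y_j$ is nonincreasing, and $I_u\ge\mu^*-Y_{J(u)}$.

**Lemma 4.** *Conditionally on the epochs, $Y_j$ has mean at most $0.501/r_j$. Moreover, for $y>0$,*
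$$\mathbb E\sum_{K<u\le t}Y_{J(u)}\mathbb I\{Y_{J(u)}\ge y\}\le2K/y.$$

*Proof.* The $G_i$ are independent and $\sum_{i\le j}b_i=r_j/4$. By Lemma 3, the conditional probability that $Y_j\ge y$ is at most $q(r_jy)$, where $q(x)=e^{-2x}+\min\{1,\psi_4(\sqrt2x)\}$ is nonincreasing. Direct integration gives
$$\int_0^\infty\min\{1,\psi_4(z)\}\,dz\le11e^{-9},\qquad\int_0^\infty z\psi_4(z)\,dz=\tfrac{37}{36}e^{-9}.$$
Hence $\int_0^\infty q\le0.501$ and $Q:=\int_0^\infty xq(x)\,dx\le1/2$. This proves the first claim.

Let $\phi(r)=yq(ry)+\int_y^\infty q(ry')\,dy'$. Epoch $j$ has mean length $K(r_j^2-r_{j-1}^2)$ and $\phi$ is nonincreasing. The expected sum is therefore at most $K\int_0^\infty2r\phi(r)\,dr=4KQ/y$. □

The next lemma settles each account at its last pull, in the spirit of the prevailing charges of Weber (1992). Set $D_u=(\mu^*-I_u)_+$ if $u>K$ and $\pi_u\ne1$, and $D_u=0$ otherwise. Define
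$$\Phi=\sum_{u\le t:\,\pi_u\ne1}\ \max_{u\le u'\le t}D_{u'}.$$

**Lemma 5.**
$$\mathbb ER_t\le\frac{(K-1)(1+K^{-1/2})\sqrt m}4+\mathbb E\Phi+Km^{1/4}\big(2\beta+7+4\sqrt{\log m}\big)+\sum_k\Delta_k.$$

*Proof.* We have $\mathbb ER_t=\mathbb E\sum_{u\le t:\pi_u\ne1}(\mu^*-X_u)$. Consider an account $(k,i)$, $k\ne1$, used $n\ge2$ times, the last time at stage $u'$. Its value was then at least $I_{u'}$. Its first $n-1$ pulls therefore contribute at most $b_i+(n-1)D_{u'}$. Summing over accounts gives at most $(K-1)r_J/4+\Phi$.

At most $K(J+1)$ last pulls remain, and each contributes at most $\Delta_{\pi_u}+|\xi_u|$. Let $\Xi$ be the sum of the $K(J+1)$ largest $|\xi_u|$, $u\le t$, and let $\lambda=\sqrt{\frac12\log m}$. From (1), $\mathbb E(|\xi_u|-\lambda)_+\le\sqrt{\pi/2}\,e^{-2\lambda^2}$. Hence
$$\mathbb E\Xi\le2.45Km^{1/4}\lambda+1.26K.\tag{6}$$

The gaps of the last pulls of arm $k$ total at most $\Delta_k+J\Delta_k\mathbb I\{T^{(k)}(t)\ge2\}$. At its second pull $C_k\ge\mu^*-Y_0$, so
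$$\Delta_k\mathbb I\{T^{(k)}(t)\ge2\}\le|\overline X_1^{(k)}-\mu^{(k)}|+Y_0+\beta/\sqrt2+\sqrt{\log r_J}.$$
Condition on the epochs, then use Cauchy–Schwarz and Lemma 2(a). The expectation of $J$ times the right-hand side is at most $2.45m^{1/4}(1.001+\beta/\sqrt2+1.02+\lambda)$. Adding these terms and bounding $\mathbb Er_J$ by Lemma 2(a) gives the result. □

*Proof of Theorem 1.*

**Step 1: the distribution free bound.** Since $\Phi\le\sum_{u\le t}Y_{J(u)}$, Lemmas 2(b) and 4 give $\mathbb E\Phi\le1.002\sqrt{Kt}$. Also $(1-1/K)(1+K^{-1/2})\le32/27$. As $8/27+1.002<1.3$, Lemma 5 gives (5).

**Step 2: the distribution dependent bound.** By Lemma 4, the stages $u>K$ with $Y_{J(u)}\ge\theta\Delta_{\pi_u}$ cost at most $2K/(\theta^2\Delta_{\min})$ in expectation. Any other pull of arm $k$ after stage $K$, made with $s$ earlier samples, requires
$$\overline X_s^{(k)}-\mu^{(k)}+\epsilon_\beta(r_J,s)\ge\Delta':=(1-\theta)\Delta_k.$$
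Condition on the epochs and let $a=\beta+\sqrt{\log(1+r_J^2\Delta_k^2/8)}$. If $\Delta'\sqrt{2s}\ge a$, then $s\ge8/\Delta_k^2$ and $\epsilon_\beta(r_J,s)\le a/\sqrt{2s}$. By Hoeffding's inequality, the conditional expected number of these pulls is at most
$$\int_0^\infty e^{-(\Delta'\sqrt{2s}-a)_+^2}\,ds=\frac{a^2+\sqrt\pi a+1}{2\Delta'^2}\le\frac{(a+1)^2}{2\Delta'^2}.$$
Minkowski's and Jensen's inequalities, with $\mathbb Er_J^2\le8m$, give (4). □

### 3.3. Proof for many arms

Step 1 above lets the optimal arm stay at its lowest possible index at every stage. With many arms this is pessimistic, because once the optimal arm has been pulled much more than $t/K$ times its index stays accurate. We compare the cost accumulated before that moment with the probability that it has not yet come.

To prove Theorem 2, it suffices to consider an arbitrary sequence of problems, stages $t$ and parameters with $\beta\to\infty$ and $\min\{K,m\}\ge\beta^8$. Limits and the symbols $o_P$, $O_P$ refer to this sequence. Put
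$$\rho=\frac1{2\sqrt m},\qquad\text{so that}\qquad t\rho=\tfrac12\sqrt{Kt}.$$
By Lemma 5, it is enough to show that $\limsup\mathbb E\Phi/(t\rho)\le\kappa$.

Attach an independent uniform variable to each entry of each stream, and use it for the coin toss that follows the corresponding pull. This does not change the law of the algorithm. Let $j_0$ be the first $j$ with $r_{j-1}\ge\sqrt m/\beta$. Then $r_{j_0-1}\le3\sqrt m/\beta$. Call a stage *early* if it precedes epoch $j_0$. The expected number of early stages is $Kr_{j_0-1}^2\le9t/\beta^2$.

The *shadow run* is the same algorithm on the same streams, with arm $1$ removed at the start of epoch $j_0$. Let $\mathcal G$ be the σ-field generated by its first $t$ stages. It is independent of $(G_j)_{j\ge j_0}$. Lemma 2 and (6) also hold for this run.

For a shadow stage $u>K$, define $L_u$ so that the arm pulled has index $\mu^*-\rho L_u$. Set $L_u=0$ for $u\le K$. Fix $M>0$. For $y>0$ and $v\in[0,1]$, define, with $\max\emptyset=0$,
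$$\sigma_y(v)=\max\{\sqrt{u/t}:u\le v^2t,\ L_u>y\},\qquad H(v)=\int_0^M\sigma_y(v)\,dy,\qquad W=H(1).$$
The function $H$ is nondecreasing and bounded by $M$. The next lemma shows that its growth cannot be concentrated at the end, whatever the gaps are.

**Lemma 6.** *Uniformly in $v\in[0,1]$, $\ v(W+\frac12)\le H(v)+\frac12+o_P(1)$.*

*Proof.* Everything in this proof concerns the shadow run, and sums over arms exclude arm $1$. Let $d_k=\Delta_k/\rho$. Passing to a subsequence, we may assume that $\frac1K\sum_k\delta_{d_k}$ converges weakly to a probability measure $\chi$ on $[0,\infty]$. Define the nondecreasing function
$$F(y)=\frac12\int\frac{\chi(dx)}{(x-y)_+}\in[0,\infty].$$
Fix $y>0$ and $\varepsilon\in(0,1)$, and put
$$h=\mu^*-\rho y,\qquad w_k=1/\max\{d_k-y,\varepsilon\}.$$
Then $h-\mu^{(k)}=\rho(d_k-y)$. Also $\frac1{2K}\sum_kw_k$ has a limit $F_\varepsilon(y)$, which increases to $F(y)$ as $\varepsilon\downarrow0$.

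**Step 1: the noise and the cap are negligible.** By Doob's inequality, for deterministic uniformly bounded weights $a_k$,
$$\max_{u\le t}\Big|\sum_{u'\le u}a_{\pi_{u'}}\xi_{u'}\Big|=O_P(\sqrt t)=o_P(t\rho).\tag{7}$$
By (6) and Lemma 2, $\Xi=o_P(t\rho)$ and $K(J+1)=o_P(t)$. Let $U_k$ be the largest absolute partial sum of the noise of arm $k$ up to stage $t$, and $U_k'$ the same quantity over the early stages only. Doob's inequality gives
$$\mathbb E\sum_kU_k^2\le t,\qquad\mathbb E\sum_kU_k'^2\le9t/\beta^2.\tag{8}$$

Let $\mathcal B(u)$ be the set of arms with $C_k<h$ at stage $u$. We claim that, uniformly over the stages $u\le t$ that are not early,
$$\sum_{k\in\mathcal B(u)}w_k=o_P(K).\tag{9}$$
Call arm $k$ good if $\overline X_s^{(k)}+\epsilon_{\beta/2}(\sqrt m/\beta,s)>\mu^{(k)}-\rho$ for all $s$. By Lemma 3 this fails with probability at most $\psi_{\beta/2}(1/(\sqrt2\beta))\to0$. The arms that are not good thus have total weight $o_P(K)$. A good arm in $\mathcal B(u)$ with $s$ samples satisfies
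$$\frac\beta{2\sqrt{2s}}\le\rho(d_k-y+1)\le\frac{2\rho}{\varepsilon w_k}.$$
Hence $w_k\le6\rho\sqrt{T^{(k)}(t)}/(\varepsilon\beta)$. By Cauchy–Schwarz these weights total at most $3K/(\varepsilon\beta)$, which proves (9).

**Step 2: if $F(y)>1$, then $\sigma_y(1)=o_P(1)$.** Choose $\varepsilon$ with $F_\varepsilon(y)>1$. Let $u\le t$ be the last stage with $L_u>y$, and $v=\sqrt{u/t}$. If there is no such stage, or if it is early, there is nothing to prove.

At stage $u$ all indices are below $h$. The sum of $h-X_{u'}$ over the earlier pulls of arm $k$ is therefore nonnegative. If $k\notin\mathcal B(u)$, every open account of $k$ has value below $h$, and this sum is at least $r_{J(u)}/4$. Multiply by $w_k$, sum over $k$, and use $w_k(d_k-y)\le1$ and (7):
$$\rho u+o_P(t\rho)\ge\frac{r_{J(u)}}4\sum_{k\notin\mathcal B(u)}w_k.$$
By (9) and Lemma 2(c), dividing by $t\rho$ gives $v^2\ge vF_\varepsilon(y)-o_P(1)$. Since $v\le1<F_\varepsilon(y)$, we get $v=o_P(1)$.

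**Step 3: if $F(y)<v\le1$, then $\sigma_y(v)\ge v\,\sigma_{y+2\varepsilon}(1)-o_P(1)$.** This is immediate when $\sigma_{y+2\varepsilon}(1)\le v$, so we work on the complementary event. Put $u_1=\lfloor v^2t\rfloor$, $v_0=\sigma_y(v)$ and $u_0=v_0^2t$. We will show that $v-v_0=o_P(1)$ by counting the pulls in $(u_0,u_1]$.

At some stage in $(u_1,t]$, all arms $k\ne1$ have empirical mean below $h-2\varepsilon\rho$. Those with $d_k\le y+\varepsilon$ have true mean at least $h-\varepsilon\rho$. By (7), they receive $o_P(t)$ pulls in total up to stage $u_1$. Arm $1$ also receives $o_P(t)$ pulls, since it is pulled only at early stages.

Now take an arm with $d_k>y+\varepsilon$. Let $u_k$ be the last stage in $(K,u_0]$ at whose start all its open accounts had value below $h$, and $u_k=0$ if there is none. We have $u_k=u_0$ unless $u_0>0$ and $k\in\mathcal B(u_0)$. Every pull of $k$ in $(u_k,u_1]$ uses an account of value at least $h$. Up to $u_0$ this holds because the best account is used, and afterwards because $L_u\le y$.

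Write $c(u)=r_{J(u)}/4$ for the total credit, with $c(0)=0$. Among the pulls of $k$ in $[u_k,u_1]$, discard the last one of each account, and let $n_k$ pulls remain. An account already open at $u_k$ had exhausted its credit relative to $h$, so its remaining pulls have $\sum(h-X_u)\le0$. An account $i$ opened later has $\sum(h-X_u)\le b_i$. Since $h-\mu^{(k)}=\rho/w_k$,
$$\rho n_k\le w_k\Big(c(u_1)-c(u_k)+\sum_{\text{remaining pulls}}\xi_u\Big).$$
Sum over these arms. The noise in $[u_0,u_1]$ is controlled by (7), and that of the discarded pulls by $\Xi/\varepsilon$. Thus
$$\rho\sum_kn_k\le(c(u_1)-c(u_0))\sum_kw_k+\sum_{k:u_k<u_0}w_k\big(c(u_0)+2U_k\big)+o_P(t\rho),$$
where $U_k$ may be replaced by $U_k'$ if $u_0$ is early.

The second sum on the right is $o_P(t\rho)$. If $u_0$ is not early, this follows from (9), (8) and Cauchy–Schwarz. If $u_0$ is early, it follows from $c(u_0)\le\sqrt m/\beta$, the second bound in (8) and Cauchy–Schwarz.

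At most $K(J+1)=o_P(t)$ pulls were discarded. Counting all pulls in $(u_0,u_1]$ and using Lemma 2(c), we obtain
$$v^2-v_0^2\le(v-v_0)F(y)+o_P(1).$$
Hence $(v-v_0)(v-F(y))\le o_P(1)$, as required.

**Step 4: integrating over $y$.** Fix $v\in(0,1]$. The set $\{y:v\le F(y)\le1\}$ is an interval. In its interior, Jensen's inequality gives
$$F'(y)=\tfrac12\int(x-y)^{-2}\chi(dx)\ge2F(y)^2,$$
that is, $(1/F)'\le-2$. The length of the interval is therefore at most $\frac12(1/v-1)$.

For $y$ outside this interval, Steps 2 and 3 give $v\,\sigma_{y+2\varepsilon}(1)\le\sigma_y(v)+o_P(1)$. Inside it, the left-hand side is at most $v$. Integrating over $(0,M)$, with dominated convergence for the expected errors,
$$v(W-2\varepsilon)\le H(v)+\tfrac12(1-v)+o_P(1).$$
Since $\varepsilon$ is arbitrary, the lemma holds for each fixed $v$. Uniformity follows by taking a finite grid, because $H$ is nondecreasing and $W\le M$. □

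*Proof of Theorem 2.*

**Step 1: coupling the two runs.** Let $N=\lceil\beta m\rceil$. Let $\tau$ be the stage of the $N$th pull of arm $1$ in the true run, or $t$ if that comes first. Let $\Omega$ be the event that

- no pull of arm $1$ up to stage $\tau$ ends an epoch $j\ge j_0$, and
- $\Gamma(\sqrt m/\beta)\le\rho/\beta$.

For $j\ge j_0$ we have $1/p_j\ge2\sqrt Km/\beta^2$. A union bound and Lemma 3 give
$$\mathbb P(\Omega^c)\le\beta^3/\sqrt K+\psi_\beta\big(1/(\sqrt2\beta^2)\big)\to0.$$

From the first $\tau$ stages of the true run, delete the pulls of arm $1$ that are not early. Let $V^2t$ be the number of stages left, with $V\in[0,1]$. On $\Omega$, a deleted pull changes neither the epoch nor the index of any other arm. The stages left are then exactly the first $V^2t$ stages of the shadow run.

**Step 2: the cost is at most $VH(V)$.** Let $n(y)$ be the number of pulls of arms other than $1$ up to the last stage $u\le t$ with $D_u>\rho y$, and $n(y)=0$ if there is no such stage. Then
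$$\frac\Phi{t\rho}=\int_0^\infty\frac{n(y)}t\,dy.$$
The part $y>M$ is at most $\frac1{t\rho}\sum_{u\le t}Y_{J(u)}\mathbb I\{Y_{J(u)}\ge M\rho\}$. By Lemma 4 and $t\rho^2=K/4$, its expectation is at most $8/M+o(1)$.

Fix $y\in(0,M]$. Lemma 3, with intercept $N\rho y/2$ and slope $\rho y/2$, gives
$$\mathbb P\{\exists s\ge N:\overline X_s^{(1)}\le\mu^*-\rho y\}\le e^{-\beta y^2/2}\to0.$$
The index of arm $1$ is at least its empirical mean. So with probability tending to $1$, $\Omega$ holds and no stage after $\tau$ has $D_u>\rho y$. In that case $n(y)/t\le\sigma_y(V)^2\le V\sigma_y(V)$. By dominated convergence,
$$\frac{\mathbb E\Phi}{t\rho}\le\mathbb E[VH(V)\mathbb I_\Omega]+\frac8M+o(1).\tag{10}$$

**Step 3: $H(V)$ has an exponential tail.** Condition on $\mathcal G$. Let $0<x\le W$, and let $v$ be the smallest number with $H(v)\ge x$. For $j\ge j_0$, let $\ell_j$ be the largest $L_u$ over the shadow stages $u\le v^2t$ in epochs at least $j$, with $\ell_j=0$ if there are none.

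Suppose that $\Omega$ holds, $H(V)\ge x$ and $\ell_j>1/\beta$. Then $V\ge v$, so the stage attaining $\ell_j$ also occurs in the true run. At that stage, the index of arm $1$ is at most $\mu^*-\rho\ell_j$, while its cap is at least $\mu^*-\rho/\beta$. All its accounts therefore have value at most $\mu^*-\rho\ell_j$, and so $G_j\ge\rho\ell_j$. By independence and Lemma 3,
$$\mathbb P\{\Omega,\ H(V)\ge x\mid\mathcal G\}\le\exp\Big(-\sum_{j\ge j_0:\,\ell_j>1/\beta}8\rho b_j\ell_j\Big).$$

Now $8\rho b_j=(r_j-r_{j-1})/\sqrt m$. Let $\delta$ be the maximum in Lemma 2(c) for the shadow run. For each $y>0$, telescoping gives
$$\sum_{j\ge j_0:\,\ell_j>y}8\rho b_j\ge\sigma_y(v)-\delta-3/\beta.$$
Integrating over $y\in(1/\beta,M)$, we find
$$\mathbb P\{\Omega,\ H(V)\ge x\mid\mathcal G\}\le e^{\eta-x},\qquad\eta=1/\beta+M(\delta+3/\beta)=o_P(1).\tag{11}$$

**Step 4: conclusion.** By Lemma 6,
$$VH(V)\le\frac{H(V)(H(V)+\frac12)}{W+\frac12}+o_P(1).$$
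All these variables are bounded, $W$ is $\mathcal G$-measurable, and $H(V)\le W$. Integrating the tail bound (11),
$$\mathbb E[VH(V)\mathbb I_\Omega]\le\mathbb E\left[\frac{\int_0^W(2x+\frac12)e^{-x}\,dx}{W+\frac12}\right]+o(1)\le\kappa+o(1).$$
Insert this in (10), take the limit superior, and let $M\to\infty$.

It remains to check that $\kappa<0.65$. Let $g(W)=5-(4W+5)e^{-W}-0.65(2W+1)$. Its derivative $(4W+1)e^{-W}-1.3$ is successively negative, positive and negative, and $g(0)<0$. We have $g'(1.8)>0$, $-0.014<g'(1.9)<0$ and $g(1.9)<-0.004$. As $g$ is concave on $[1.8,1.9]$, its interior maximum is below $-0.004+0.0014<0$. □

### 3.4. Comparison with other algorithms

The table lists leading constants in front of $\sqrt{Kt}$ as $t/K\to\infty$.

| Algorithm | Anytime | Rewards | Constant |
|---|---|---|---|
| MOSS-anytime (Degenne & Perchet, 2016) | yes | (1) | $113$ |
| KL-UCB-switch (Garivier et al., 2022) | yes | $[0,1]$ | $44$ |
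| Tsallis-INF (Zimmert & Seldin, 2021) | yes | $[0,1]$ | $2$ |
| Mirror descent (Zimmert & Lattimore, 2019) | no | $[0,1]$ | $\sqrt2$ |
| Credit-MOSS, any $K$ | yes | (1) | $1.3$ |
| Credit-MOSS, large $K$ | yes | (1) | $0.575$ |
| Lower bound, large $K$ | no | (1) | $0.451$ |

These algorithms have other strengths that Credit-MOSS does not claim. The two mirror descent methods handle adversarial rewards. KL-UCB-switch adapts its logarithmic constant to the shape of bounded distributions. Like MOSS, our algorithm has a term $K/\Delta_{\min}$ in its bound. When one gap is much smaller than the others, the finite-time bounds of Lattimore (2016; 2018) can be better than (4).

## 4. CONCLUSION

A single anytime algorithm attains the optimal constant $1/2$ in the single parameter dependent bound and the constant $0.575$ in the distribution free bound for many arms.

We have not determined the exact anytime constant, which for many arms lies between $0.451$ and $0.575$. Theorem 1 is fully explicit, but the proof of Theorem 2 gives no numerical value for $\beta_0$ or for $C$ in (2) and (3). The lower order terms decay slowly, and we make no claim about performance at short horizons.

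## References

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Degenne, R. and Perchet, V. Anytime optimal algorithms in stochastic multi-armed bandits. In *ICML*, 2016.

Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

Garivier, A., Hadiji, H., Ménard, P., and Stoltz, G. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23, 2022.

Gerchinovitz, S., Ménard, P., and Stoltz, G. Fano's inequality for random variables. *Statistical Science*, 35(2), 2020.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

Lattimore, T. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.

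Lattimore, T. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19(20), 2018.

Lattimore, T. and Szepesvári, C. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

Ménard, P. and Garivier, A. A minimax and asymptotically optimal algorithm for stochastic bandits. In *ALT*, 2017.

Morris, R. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.

Robbins, H. and Siegmund, D. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41(5), 1970.

Sutton, R. S. and Barto, A. G. *Reinforcement Learning: An Introduction*. Second edition, MIT Press, 2018.

Weber, R. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.

Zimmert, J. and Lattimore, T. Connections between mirror descent, Thompson sampling and the information ratio. In *NeurIPS*, 2019.

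Zimmert, J. and Seldin, Y. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.
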